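\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Maximizing Welfare over EF1 Repeated Matchings:\\ A Tight Lower Bound and Where It Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study how well the maximum social welfare of EF1 repeated matchings can be approximated when $n$ goods are matched to $n$ agents in each of $T$ rounds. Caragiannis and Narang proved NP-hardness within $\min\{n^{1/3-\epsilon},T^{1-\epsilon}\}$, even for valuations that are constant over time. For such valuations and $2\le T\le n^{1-\Omega(1)}$, we show that the optimal ratio is exactly $T$: a simple algorithm achieves it, and achieving $T-\epsilon$ is NP-hard. In particular, the exponent $1/3$ improves to the optimal exponent $1$. Under the Exponential Time Hypothesis, the ratio $T$ remains optimal for $T=o(n/\log n)$. The hardness then disappears quickly. For constant valuations, we obtain ratio $n^{o(1)}$ when $T=\omega(n)$, ratio $2+o(1)$ when $T=\omega(n\log n)$, and ratio $1+o(1)$ when $T=\omega(n^2)$. In contrast, if the value of an item may decrease with use, the problem is NP-hard within $n^{1-\epsilon}$ for every polynomial horizon $T\geq n$.
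\end{abstract}

\section{Introduction}
Many resources are shared by rotation. A department assigns its desks anew every week, and a hospital assigns its shifts anew every day. A single assignment can rarely be fair to everybody, but a sequence of assignments can be.

\citet{CN24} model such situations as \emph{repeated matchings}. In each of $T$ rounds, $n$ items are matched to $n$ agents, and the value of an item to an agent may depend on how often she has already had it. They measure efficiency by social welfare and fairness by envy-freeness up to one item (EF1). When valuations are constant over time, either goal can be achieved in polynomial time. Their main negative result is that the goals are hard to combine: the maximum social welfare of an EF1 repeated matching is NP-hard to approximate within $O(\min\{n^{1/3-\epsilon},T^{1-\epsilon}\})$.

Their reduction produces instances with at least of the order of $T^2$ agents, and up to the order of $T^3$. This leaves two questions. How large can the inapproximability be? And does it persist when a small group shares the same items for a long time? For constant valuations, we show that the problem gets harder with every additional round until $T$ is close to $n$, and becomes much easier soon afterwards.

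\subsection{Our Contribution}
All items are goods, and all our algorithms return repeated matchings that are exactly EF1. For constant valuations, our results are as follows; $\epsilon,\beta>0$ are arbitrary small constants.

\begin{center}
\begin{tabular}{lll}
\hline
Number of rounds & Polynomial-time ratio & Lower bound\\
\hline
$2\le T=O(n^{1-\beta})$ & $T$ & $T-\epsilon$, unless $\mathrm{P}=\mathrm{NP}$\\
$2\le T=o(n/\log n)$ & $T$ & $T-\epsilon$, unless ETH fails\\
$T\ge 60(k+1)n$, $k\in\mathbb{N}$ & $4n^{1/k}+6$ & \\
$T=\omega(n\log n)$ & $2+o(1)$ & \\
$T=\omega(n^2)$ & $1+o(1)$ & \\
\hline
\end{tabular}
\end{center}

The ratio $T$ is obtained by optimizing one round and spending all the others on maintaining fairness. Our main result, Theorem~\ref{thm:hard}, says that this cannot be improved for short horizons, even by a small additive constant. It implies NP-hardness within $n^{1-\epsilon}$, whereas ratio $2n$ is always achievable. The reduction exploits the rule that every agent gets exactly one item per round. Under this rule, a good of below-average value acts as a chore. EF1 can then force the bundle of one agent to encode an exact solution of a system of linear inequalities with coefficients of both signs.

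The last three rows follow from one rounding algorithm (Theorem~\ref{thm:round}). They show that, for constant valuations, no lower bound that grows polynomially with $n$ extends to $T=\omega(n)$, unless $\mathrm{P}=\mathrm{NP}$. This is not because fairness becomes cheap: it can still cost a factor of about $n$ in welfare.

Finally, history dependence brings the hardness back. For monotone non-increasing valuations, approximation within $n^{1-\epsilon}$ is NP-hard for every polynomial horizon $T\ge n$ (Theorem~\ref{thm:dec}). The exponent is optimal when $n$ divides $T$.

\subsection{Related Work}
EF1 goes back to \citet{LMMS04} and \citet{B11}. In the standard setting, with $m$ goods and no constraint on bundle sizes, \citet{BGJKN19} show that maximizing welfare over EF1 allocations is hard to approximate within a polynomial in $m$. \citet{AHMS23} study exact optimization. \citet{BLLST22} give an FPTAS for two agents, an $n$-approximation in general, and a hardness factor of $\lfloor(1+\sqrt{4n-3})/2\rfloor$ for constant $n\geq 3$. These lower bounds do not carry over directly to repeated matchings, where every item has $T$ copies and there are as many agents as items. To our knowledge, the bound of \citet{CN24} is the strongest previous one in this model. Like these reductions, ours use one agent who accounts for almost all the welfare. The reduction in Section~\ref{sec:few} also borrows from \citet{BLLST22} the idea of protecting each pair of valuable items by a hard subinstance.

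Repeated allocation has also been studied with Pareto optimality \citep{ILNN24} and egalitarian welfare \citep{LNT25} as objectives. \citet{KM26} combine EF1 with fractional Pareto optimality for equal-sized bundles in special cases. \citet{GMV23} give conditions under which envy-free allocations exist when items have many copies. These papers do not approximate the welfare of the best EF1 solution.

Our algorithms use several known ideas. Lemma~\ref{lem:complete} is the argument of \citet{BB18}, and starting from a maximum-weight matching is due to \citet{BBS20}. Linear programs for optimal envy-free division appear in \citet{CLPP11}. Our rounding procedure is a deferred acceptance process in the style of \citet{CK81}. It shrinks contested bundles instead of raising prices, as do \citet{CGH19}.

\subsection{Roadmap}
Section~\ref{sec:prelim} contains the definitions and the simple algorithms. We prove the lower bound in Section~\ref{sec:short} and present the rounding algorithm in Section~\ref{sec:long}. Section~\ref{sec:dec} treats non-increasing valuations, and Section~\ref{sec:open} lists open problems.

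\section{Notation and Preliminaries}\label{sec:prelim}
An instance consists of a set $\A$ of $n\ge2$ agents, a set $\G$ of $n$ items, a number $T$ of rounds, and rational values $v_i(g,t)\ge0$. Here, $v_i(g,t)$ is the value of agent $i$ for her $t$-th copy of item $g$. A \emph{bundle} is a vector $x\in\mathbb{Z}_{\ge0}^{\G}$. We write $x(P)=\sum_{g\in P}x_g$ and call $x(\G)$ the \emph{size} of $x$. Its value to agent $i$ is $v_i(x)=\sum_g\sum_{t=1}^{x_g}v_i(g,t)$.

Valuations are \emph{monotone non-increasing} if $v_i(g,t)$ never increases with $t$, and \emph{constant} if it does not depend on $t$. In the latter case, we view $v_i$ as a vector, so that $v_i(x)=v_i\cdot x$. The all-ones vector is denoted by $\one$.

A \emph{repeated matching} is a sequence of $T$ perfect matchings between $\A$ and $\G$. It gives the agents bundles $A_i$ of size $T$ with $\sum_iA_i=T\one$. Conversely, any such bundles can be turned into a repeated matching in polynomial time, by splitting a $T$-regular bipartite multigraph into perfect matchings. We therefore work with bundles only. A \emph{partial allocation} consists of $n$ bundles of a \emph{common size} that use at most $T$ copies of each item in total.

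\begin{definition}[EF1]
A repeated matching or partial allocation $A$ is EF1 if, for all agents $i$ and $j$, we can remove at most one item copy from $A_j$ so that $i$ values the rest at most $v_i(A_i)$.
\end{definition}

The \emph{social welfare} of $A$ is $\sum_iv_i(A_i)$, and $\OPT$ is its maximum over EF1 repeated matchings. A $\rho$-approximation algorithm returns an EF1 repeated matching of welfare at least $\OPT/\rho$ whenever an EF1 repeated matching exists. Polynomial time means polynomial in $n$, $T$, and the bit length of the numbers. A \emph{horizon function} is an integer function $T(n)\ge2$ that is computable in time polynomial in $n$.

\begin{lemma}\label{lem:complete}
For constant valuations, an EF1 partial allocation can be turned in polynomial time into an EF1 repeated matching without decreasing the value of any agent.
\end{lemma}

\begin{proof}
While the common size is below $T$, at least $n$ copies are unallocated, and we do the following. We rotate bundles along envy cycles until the envy graph is acyclic. Each rotation removes an envy edge, hurts nobody, and preserves EF1 \citep{LMMS04}. We then order the agents so that $i$ precedes $j$ whenever $i$ envies $j$, and let each pick her favorite unallocated copy. If $i$ envied $j$, her envy does not grow, so the same removal as before eliminates it. Otherwise, removing the new copy of $j$ suffices.
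\end{proof}

\begin{corollary}\label{cor:simple}
For constant valuations, a $\min\{T,2n\}$-approximation can be computed in polynomial time.
\end{corollary}

\begin{proof}
A maximum-weight perfect matching is an EF1 partial allocation, and no repeated matching has more than $T$ times its welfare. If $T\ge n$, giving everybody $\lfloor T/n\rfloor\ge T/(2n)$ copies of every item is also an EF1 partial allocation, and no repeated matching has more than $2n$ times its welfare. Apply Lemma~\ref{lem:complete} to the better one.
\end{proof}

Our reductions start from a CNF formula $\varphi$ with $N$ variables, in which each clause has at most three literals and each literal occurs in one or two clauses. Thus, there are at most $4N$ clauses. Satisfiability of such formulas is NP-hard, by a linear-size reduction from 3SAT \citep{T84}. By the sparsification lemma \citep{IPZ01}, it cannot be decided in time $2^{o(N)}$ under the Exponential Time Hypothesis (ETH).

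\section{A Tight Lower Bound for Short Horizons}\label{sec:short}
We now show that the ratio $T$ in Corollary~\ref{cor:simple} is optimal.

\begin{theorem}\label{thm:hard}
Fix $\epsilon\in(0,1)$ and a horizon function $T(n)$. Consider instances with constant valuations and $T=T(n)$ rounds.
\begin{enumerate}[label=(\alph*)]
\item If $T(n)=O(n^{1-\beta})$ for a constant $\beta>0$, approximating $\OPT$ within $T-\epsilon$ is NP-hard.
\item If $T(n)=o(n/\log n)$, there is no polynomial-time $(T-\epsilon)$-approximation unless ETH fails.
\end{enumerate}
\end{theorem}

The theorem follows from the next lemma.

\begin{lemma}\label{lem:gap}
There is a constant $c_0$ with the following property. Given $\varphi$ and integers $T\ge2$ and $n\ge c_0\max\{N^5,\,T(N+\log_2T)\}$, we can construct in time polynomial in $n$ an instance with $n$ agents, $T$ rounds, constant valuations in $[0,5]$, and a special agent $s$, such that:
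\begin{itemize}
\item[(Y)] if $\varphi$ is satisfiable, some EF1 repeated matching gives $s$ value $T$;
\item[(N)] otherwise, every EF1 repeated matching gives $s$ value at most $1$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\epsilon$ is rational. Given $\varphi$, find the smallest $n$ for which $n$ and $T=T(n)$ satisfy the condition of Lemma~\ref{lem:gap}. In case (a), $n$ is polynomial in $N$. In case (b), for every constant $\alpha>0$, the condition holds for $n=\lceil2^{\alpha N}\rceil$ once $N$ is large, because then $N+\log_2T(n)=O(\log n)$. Hence, the smallest $n$ is $2^{o(N)}$.

Construct the instance, and multiply the valuations of all agents other than $s$ by $\epsilon/(5nT^2)$. This does not affect EF1, and these agents now contribute at most $\epsilon/T$ to the welfare. So $\OPT\ge T$ if $\varphi$ is satisfiable, and $\OPT\le1+\epsilon/T$ otherwise. Since $T/(T-\epsilon)>1+\epsilon/T$, a $(T-\epsilon)$-approximation distinguishes the two cases.
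\end{proof}

We prove Lemma~\ref{lem:gap} with two constructions, depending on the size of $T$. Each specifies \emph{active} agents, including $s$, and \emph{active} items. We reach $n$ agents and $n$ items by adding \emph{dummy} agents, who value everything at $0$, and \emph{neutral} items. The bound on $n$ ensures that there are at least as many dummies as copies of active items.

To prove (Y), we give each active agent at most $T$ active copies. We then give every unused active copy to a different dummy and fill all bundles to size $T$ with neutral copies. We call this the \emph{standard completion}. Agent $s$ values each item at $0$ or $1$, so she envies nobody when she has value $T$.

\subsection{The Case $T<12(N+1)$}\label{sec:few}
A \emph{gadget} has an item for every variable of $\varphi$ and an \emph{occurrence item} $(\ell,C)$ for every literal $\ell$ of every clause $C$. It has the following agents.
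\begin{itemize}
\item The agent of literal $\ell$ has value $1$ for the item of her variable. She also has total value $1$ for her one or two occurrence items, split equally between them.
\item The agent of clause $C$ has value $1$ for each item $(\ell,C)$.
\item Each item has $T-1$ \emph{guards}, who have value $1$ for it.
\end{itemize}

Suppose that $\varphi$ is satisfiable. Then each agent of the gadget can get value $1$ from at most two copies. Each guard takes a copy of her item. Agents of true literals take their variable item, and agents of false literals take their occurrence items. Each clause agent takes the occurrence item of a true literal.

Conversely, suppose that each agent of the gadget gets value at least $1$ from its items. The guards leave at most one copy of each item. Call a literal true if its agent holds the variable item; no two complementary literals are true. Every other literal agent holds all her occurrence items. Hence, each clause agent holds the occurrence item of a true literal, and $\varphi$ is satisfiable.

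The instance has $T$ \emph{prize} items, each of value $1$ to $s$. For each pair $\{g,g'\}$ of distinct prizes, it has $2T+1$ disjoint gadgets whose agents also have value $1$ for $g$ and $g'$. All other values are $0$. There are $O(T^4N)=O(N^5)$ active agents and active copies.

For (Y), give $s$ one copy of each prize, allocate each gadget as above, and take the standard completion. Each gadget agent has value $1$. Any other bundle has at most two copies that she values, each worth at most $1$. So the repeated matching is EF1.

For (N), suppose that $s$ has two prize copies, and let $\{g,g'\}$ be a pair that covers both. These two prizes have only $2T$ copies, so one of their gadgets gets none. As $\varphi$ is unsatisfiable, some agent of that gadget has value below $1$. She values the bundle of $s$ at least $1$ after any removal, which violates EF1.

\subsection{The Case $T\ge12(N+1)$}\label{sec:many}
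For large $T$, we cannot afford guards, or gadgets for all pairs of prizes. Instead, we encode $\varphi$ in the bundle of $s$ itself.

\paragraph{A homogeneous system.}
Let $K=\lfloor T/6\rfloor\ge2N+2$. Let $L\ge0$ be the largest integer with $N+2^{L+2}-2\le K$, and put $z=2^L$. The remainder $R=K-(N+2^{L+2}-2)$ is less than $4z$. So we can write it as a sum of at most $L+3$ terms from $\{2^0,\dots,2^L\}$. Also, $K<N+8z-2$ and $N\le K/2-1$ give $K+1\le16z$, and hence $T<96z$.

Our system has an unknown for each literal $\ell$, unknowns $p_k$ and $p'_k$ for $0\le k\le L$, and a \emph{padding} unknown for each term of $R$. We write $y(u)$ for the value of unknown $u$. The constraints are
\begin{align*}
y(p'_k)&=y(p_k) &&\text{for } 0\le k\le L,\\
y(p_{k+1})&=y(p_k)+y(p'_k) &&\text{for } 0\le k<L,\\
y(u)&=y(p_k) &&\text{for each padding unknown $u$ of a term $2^k$},\\
y(\ell)+y(\bar\ell)&=y(p_0) &&\text{for each pair of complementary literals},\\
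y(p_0)&\le\textstyle\sum_{\ell\in C}y(\ell) &&\text{for each clause } C.
\end{align*}
They amount to $O(N+\log T)$ inequalities of the form $\sum_{u\in U^+}y(u)\le\sum_{u\in U^-}y(u)$, where $U^+$ and $U^-$ are disjoint sets of at most three unknowns.

Every non-negative integer solution has $y(p_k)=2^ky(p_0)$, and therefore
\begin{equation}\label{eq:sum}
\sum_uy(u)=\big(N+2^{L+2}-2+R\big)\,y(p_0)=K\,y(p_0).
\end{equation}
Such a solution with $y(p_0)=1$ exists if and only if $\varphi$ is satisfiable. Give weight $1$ to each literal, and weight $2^k$ to $p_k$, $p_k'$, and the padding unknowns of terms $2^k$. The weights sum to $K+N$ and bound the entries of any solution with $y(p_0)=1$.

\paragraph{Items.}
Each unknown has six active items, its \emph{replicas}, which inherit its weight. There are also $T-6K\le5$ \emph{extra} active items of weight $1$. Agent $s$ values the active items at $1$ and the neutral items at $0$.

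We partition the active items into \emph{blocks}. Start from singletons, and merge two blocks as long as some two have combined weight at most $z$. In the end, every block has weight at most $z$, and at most one has weight at most $z/2$. The total weight is $T+6N<192z$, so there are fewer than $400$ blocks. Each replica of $p_L$ has weight $z$ and remains a singleton.

\paragraph{Agents.}
A \emph{test} is a pair $(P,Q)$ of disjoint sets of active items. It has $|P|T+1$ \emph{inspectors}. They value the items of $P$ at $5$, the items of $Q$ at $0$, and all other items, including the neutral ones, at $2$. Their value for a bundle $x$ of size $T$ is thus
\begin{equation}\label{eq:val}
2T+3x(P)-2x(Q).
\end{equation}
We include every test of the following three kinds.
\begin{enumerate}[label=(T\arabic*)]
\item $P$ consists of two replicas of an unknown, and $Q$ of three other replicas of it.
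\item For an inequality of the system, $P$ consists of two replicas of each unknown in $U^+$, and $Q$ of three replicas of each unknown in $U^-$.
\item $P$ is the union of two distinct blocks, and $Q$ consists of three replicas of $p_L$ outside $P$.
\end{enumerate}
There are $O(N+\log T)$ tests of the first two kinds, each with $|P|\le6$. There are $O(1)$ tests of the third kind, each with $|P|=O(N+\log T)$. So there are $O(T(N+\log T))$ active agents and active copies.

\paragraph{Proof of (Y).}
Take a solution with $y(p_0)=1$. Give $s$ the bundle $x$ with $y(u)$ copies of each replica of each unknown $u$, and one copy of each extra item. By \eqref{eq:sum}, its size is $T$. Take the standard completion, in which the inspectors get only neutral items and have value $2T$.

Every test satisfies $3x(P)\le2x(Q)$. For (T1), both sides equal $6y(u)$. For (T2), this is the corresponding inequality multiplied by $6$. For (T3), we have $x(P)\le2z$ and $x(Q)=3z$. By \eqref{eq:val}, no inspector envies $s$. Inspectors do not envy each other, and a dummy has at most one active copy, whose removal eliminates any envy. So the repeated matching is EF1.

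\paragraph{Proof of (N).}
Let $x$ be the bundle of $s$ in an EF1 repeated matching. In each test, some inspector gets no copy of an item of $P$ and has value at most $2T$. No copy is worth more than $5$ to her. So EF1 and \eqref{eq:val} give
\begin{equation}\label{eq:test}
3x(P)-2x(Q)\le5\qquad\text{for every test }(P,Q).
\end{equation}

Fix an unknown $u$, and let $x_1\ge\dots\ge x_6$ be the multiplicities of its replicas in $x$. The test (T1) with the first two and the last three replicas gives $6(x_2-x_4)\le5$. Hence, $x_2=x_3=x_4$. Define $y(u)$ to be this common value.

For an inequality of the system, consider a test (T2) that uses only the second, third, and fourth replicas of its unknowns. Then \eqref{eq:test} reads
\[6\Big(\sum_{u\in U^+}y(u)-\sum_{u\in U^-}y(u)\Big)\le5.\]
The expression in parentheses is an integer, so it is at most $0$. Thus, $y$ solves the system exactly.

The bundle $x$ has at least $4y(u)$ copies of replicas of each $u$. By \eqref{eq:sum}, we get $4Ky(p_0)\le T\le6K+5<8K$, and so $y(p_0)\le1$. Since $\varphi$ is unsatisfiable, $y(p_0)=0$, and hence $y(p_L)=0$. So at least five replicas of $p_L$ are absent from $x$.

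Finally, let $P$ be the union of any two blocks. It contains at most two replicas of $p_L$, so there is a test $(P,Q)$ of kind (T3) with $x(Q)=0$. By \eqref{eq:test}, $x(P)\le1$. As this holds for every two blocks, $s$ has at most one active copy. This completes the proof of Lemma~\ref{lem:gap}.\qed

\medskip
Taking $T(n)=\lceil n^{1-\epsilon}\rceil+1$ in Theorem~\ref{thm:hard} gives the following bound. Its exponent is optimal by Corollary~\ref{cor:simple}.

\begin{corollary}
For every constant $\epsilon\in(0,1)$, approximating $\OPT$ within $n^{1-\epsilon}$ is NP-hard, even for constant valuations.
\end{corollary}

\section{Computing Efficient EF1 Repeated Matchings for Long Horizons}\label{sec:long}
In this section, valuations are constant. The proof of Corollary~\ref{cor:simple} compares against the unconstrained optimum, and this cannot give good ratios. For example, suppose that only one item has value, and that one agent values it much more than the others, whose values are positive. Under EF1, she gets at most $\lceil T/n\rceil$ of its $T$ copies.

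We compare against a linear relaxation instead. Let $M_i$ and $m_i$ be the largest and smallest entries of $v_i$. Every EF1 repeated matching is a solution of
\begin{equation}\label{eq:lp}
X_i\in\mathbb{R}_{\ge0}^{\G},\qquad X_i(\G)=T,\qquad\sum_{k\in\A}X_k=T\one,\qquad v_i\cdot X_j\le v_i\cdot X_i+M_i\qquad(i,j\in\A).
\end{equation}

\begin{theorem}\label{thm:round}
Let $b$ and $d$ be positive integers with $b\le n$ and $1+b+\dots+b^{d-1}\ge n$, and let $\eta\in(0,1/2]$ be rational. Suppose that valuations are constant and $T\ge15nd/\eta^2$. Given a rational solution $X$ of \eqref{eq:lp}, we can compute in polynomial time an EF1 repeated matching $A$ with
\[v_i\cdot A_i\ge\frac{(1-\eta)^2}{b+\eta}\;v_i\cdot X_i\qquad\text{for every agent } i.\]
\end{theorem}

The algorithm makes $b$ scaled-down versions of each fractional bundle and lets the agents compete for them. A contested bundle moves towards the uniform bundle, one swap at a time. We will show that a bundle can move far only if exponentially many agents are involved in the competition.

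\paragraph{Directions.}
Put $q=T/n$, $\lambda=(1-\eta)/(b+\eta)$, and $h=6d/\eta$. Call a vector \emph{zero-sum} if its entries sum to $0$. Let $\sigma_i$ be $+1$ on the $\lfloor n/2\rfloor$ best items of agent $i$, $-1$ on her $\lfloor n/2\rfloor$ worst items, and $0$ on the remaining item, if any. Put $\Delta_i=v_i\cdot\sigma_i$. The vector $\sigma_i$ maximizes $v_i\cdot e$ over zero-sum vectors $e\in[-1,1]^{\G}$. Hence,
\begin{equation}\label{eq:noise}
M_i-m_i\le\Delta_i\qquad\text{and}\qquad|v_i\cdot e|\le\Delta_i\|e\|_\infty\quad\text{for every zero-sum }e.
\end{equation}
Define the zero-sum vectors $D_j=\lambda(X_j-q\one)+h\sigma_j$ and the numbers $u_i=v_i\cdot D_i+\lambda M_i$. Then
\begin{equation}\label{eq:u}
v_i\cdot D_j\le u_i\quad\text{for all }j,\qquad\text{and}\qquad u_i\ge h\Delta_i.
\end{equation}
The first inequality follows from \eqref{eq:lp} and $v_i\cdot\sigma_j\le v_i\cdot\sigma_i$. For the second, average the last constraint of \eqref{eq:lp} over $j$ to get $v_i\cdot(X_i-q\one)+M_i\ge0$.

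\paragraph{Offers.}
For each agent $j$, we build a sequence of \emph{offers of type $j$}. An offer $(Z,t)$ consists of a zero-sum integer vector $Z$ and a \emph{scale} $t\in[0,1]$. A \emph{swap} adds $1$ to one entry of a vector and subtracts $1$ from another. The sequence has the following properties.
\begin{enumerate}[label=(O\arabic*)]
\item Every offer satisfies $\|Z-tD_j\|_\infty\le2$.
\item The first offer has scale $1$ and the last has scale $0$. From one offer to the next, the scale drops by an amount in $[0,1/h]$, and the vector changes by at most one swap.
\end{enumerate}
To build it, let $H=\lceil T+h\rceil$, which is at least $\|D_j\|_\infty$, and let $t_k=1-k/H$ for $0\le k\le H$. Round each entry of $t_kD_j$ up or down to obtain a zero-sum integer vector $Y_k$. For $k=0,\dots,H-1$, walk from $Y_k$ to $Y_{k+1}$ by swaps that move both affected entries towards their targets. List all vectors of this walk, including its endpoints, with scale $t_k$. End with $(Y_H,0)$. Both $Y_k$ and $Y_{k+1}$ are within distance $2$ of $t_kD_j$, and each entry stays between its two endpoints, so (O1) holds. The sequence has $O(nT)$ offers.

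The \emph{score} of agent $i$ for an offer $(Z,t)$ is $v_i\cdot Z+t\lambda m_i$ if the offer has type $i$, and $v_i\cdot Z$ otherwise. By (O1), \eqref{eq:noise}, and \eqref{eq:u}, her score satisfies
\begin{equation}\label{eq:score}
\text{score}\le tu_i+2\Delta_i\ \text{ for every offer},\qquad\text{score}\ge tu_i-3\Delta_i\ \text{ for offers of type }i.
\end{equation}
For offers of type $i$, we used $v_i\cdot D_i+\lambda m_i=u_i-\lambda(M_i-m_i)\in[u_i-\Delta_i,u_i]$.

\paragraph{The algorithm.}
There are $b$ \emph{slots} of each type $j$, each with its own copy of the sequence of type $j$. At most one offer per slot is held at any time. An offer is \emph{open} if its slot is vacant, or if it comes strictly after the offer currently held in its slot. Algorithm~\ref{alg:round} lets the agents take open offers until everybody holds one.

\begin{algorithm}[ht]
\KwIn{An instance with constant valuations, a solution $X$ of \eqref{eq:lp}, and $b,d,\eta$}
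\KwOut{An EF1 repeated matching}
Build the $bn$ slots, all vacant\;
\While{some agent $i$ holds no offer}{
Agent $i$ takes an open offer of highest score, breaking ties in favor of larger scale\;
The previous holder of that slot, if any, loses her offer\;
}
$c\gets\lceil\lambda q+h\rceil+3$\;
$B_i\gets c\one+Z_i$ for each agent $i$, where $Z_i$ is the vector of her offer\;
Apply Lemma~\ref{lem:complete} to $B$ and return the result\;
\caption{Rounding a solution of \eqref{eq:lp}}\label{alg:round}
\end{algorithm}

Whenever an agent has to move, some slot is vacant, so an open offer exists. Each move closes an offer, and closed offers never reopen. Thus, the loop ends after polynomially many moves. Moreover, the offer that an agent holds has at least as high a score for her as every offer that is still open.

\begin{lemma}\label{lem:own}
If agent $i$ takes an offer of scale $t$, and an offer of type $i$ and scale $t'$ is open at that time or later, then $t\ge t'-5/h$.
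\end{lemma}

\begin{proof}
Both offers were open when she moved. If $t<t'-5/h$, the tie-breaking rule implies that the offer she took has strictly higher score. By \eqref{eq:score}, $5\Delta_i>(t'-t)u_i$. By \eqref{eq:u}, the right-hand side is at least $5\Delta_i$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:depth}
Whenever agent $i$ moves, an offer of type $i$ with scale above $1-\eta$ is open, and the offer she takes has scale above $1-\eta$.
\end{lemma}

\begin{proof}
We use induction on the moves. Consider the moment just before agent $i$ moves. All held offers have positive scale, so every slot has an open offer. Let $\theta_j$ be the largest scale of an open offer of type $j$, and put $\gamma=6/h=\eta/d$. We claim that $\theta_i\ge1-(d-1)\gamma$.

Suppose not, and define $J_r=\{j\in\A:\theta_j\le\theta_i+r\gamma\}$ for $0\le r\le d$. Let $r\le d-1$ and $j\in J_r$. Then $\theta_j<1$, so all $b$ slots of type $j$ are occupied. By (O2), the offers held in them have scale at most $\theta_j+1/h$. By Lemma~\ref{lem:own}, each of their holders $k$ has $\theta_k\le\theta_j+6/h$, and so belongs to $J_{r+1}$.

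Different slots have different holders. Agent $i$ also belongs to $J_{r+1}$ and holds nothing. Hence, $|J_{r+1}|\ge b|J_r|+1$. Since $|J_0|\ge1$, we get $|J_d|\ge1+b+\dots+b^d>n$, a contradiction.

This proves the claim. By Lemma~\ref{lem:own}, agent $i$ takes an offer of scale at least $\theta_i-5/h>1-d\gamma=1-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:complete}, it suffices to show that $B$ is an EF1 partial allocation with the required values.

\emph{Feasibility.} All bundles $B_i$ have size $cn$. By (O1), each entry of $Z_i$ is at least $-\lambda q-h-2$. So every bundle contains every item. Suppose that agent $i$ holds an offer of type $j$ and scale $t$. Since $t>1-\eta$, each item $g$ satisfies
\[B_{i,g}\le(\lambda q+h+4)+t\lambda(X_{j,g}-q)+h+2\le\lambda X_{j,g}+\eta\lambda q+2h+6.\]
Each type has at most $b$ holders, and $2h+6\le15d/\eta$. So the number of copies of $g$ in use is at most
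\[(b+\eta)\lambda T+15nd/\eta\le(1-\eta)T+\eta T=T.\]

\emph{Fairness.} Consider distinct agents $i$ and $k$. The offer of $k$ has positive scale, so it has a successor in its slot. This successor is open; let $Z'$ be its vector. The score of $i$ for the successor is at least $v_i\cdot Z'$, and her score for the offer she holds is at most $v_i\cdot Z_i+m_i$. Using (O2), we get
\[v_i\cdot Z_k\le v_i\cdot Z'+M_i-m_i\le v_i\cdot Z_i+M_i.\]
Hence, $v_i\cdot B_k-M_i\le v_i\cdot B_i$. As $B_k$ contains the favorite item of $i$, the EF1 condition holds.

\emph{Values.} There is an offer $(Z,t)$ of type $i$ with $t>1-\eta$ and $v_i\cdot Z_i\ge v_i\cdot Z$. If agent $i$ holds an offer of her own type, take that one. Otherwise, take the open offer that Lemma~\ref{lem:depth} provides at her last move, and compare scores. By (O1) and \eqref{eq:noise},
\begin{align*}
v_i\cdot B_i&\ge c\,v_i\cdot\one+t\,v_i\cdot D_i-2\Delta_i\\
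&=t\lambda\,v_i\cdot X_i+(c-t\lambda q)\,v_i\cdot\one+(th-2)\Delta_i\;\ge\;(1-\eta)\lambda\,v_i\cdot X_i.
\end{align*}
The last step uses $c\ge\lambda q$ and $th\ge6$.
\end{proof}

We apply Theorem~\ref{thm:round} to a solution of \eqref{eq:lp} of maximum welfare. For $(b,d)$, we choose $(\lceil n^{1/k}\rceil,k+1)$ with $\eta=1/2$, then $(2,\lceil\log_2(n+1)\rceil)$, and then $(1,n)$.

\begin{corollary}\label{cor:long}
For constant valuations, every integer $k\ge1$, and every rational $\eta\in(0,1/2]$, the following ratios can be achieved in polynomial time:
\begin{enumerate}[label=(\alph*)]
\item $4n^{1/k}+6$, if $T\ge60(k+1)n$;
\item $2+O(\eta)$, if $T\ge15n\lceil\log_2(n+1)\rceil/\eta^2$;
\item $1+O(\eta)$, if $T\ge15n^2/\eta^2$.
\end{enumerate}
\end{corollary}

\section{Do Long Horizons Help when Valuations Change?}\label{sec:dec}
Without fairness, welfare can be maximized in polynomial time for monotone non-increasing valuations \citep{CN24}. One might therefore expect Corollary~\ref{cor:long} to extend to them. It does not, unless $\mathrm{P}=\mathrm{NP}$.

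\begin{theorem}\label{thm:dec}
Fix $\epsilon\in(0,1)$ and a horizon function with $n\le T(n)\le n^{O(1)}$. For monotone non-increasing valuations and $T=T(n)$ rounds, approximating $\OPT$ within $n^{1-\epsilon}$ is NP-hard.
\end{theorem}

\begin{proof}
Given $\varphi$, let $n\ge100N^2$ be a polynomial in $N$, to be fixed below. Put
\[G=\lfloor n/(5N+2)\rfloor\ge8N,\qquad a=\lceil T/G\rceil\le2T/G,\qquad\kappa=2a+2.\]
The items are a \emph{prize} $g^*$, a \emph{token}, an item for each literal, and neutral items. The agents are $s$, a group of $G$ inspectors for each variable and each clause, and at least $G$ dummies. Their valuations are as follows, with all unspecified values equal to $0$.
\begin{itemize}
\item Agent $s$ has value $1$ for each copy of the prize.
\item An inspector of a variable has value $\kappa$ for the first copy of the token. She has value $1$ for each of the first $\kappa$ copies of each of the two literals of the variable.
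\item An inspector of a clause $C$ has value $\kappa+1$ for the first copy of the token and value $2$ for each copy of the prize. She has value $0$ for copies of the literals of $C$ and value $1$ for every other copy.
\end{itemize}
These valuations are monotone non-increasing.

Suppose that $\varphi$ is satisfiable. Give $s$ exactly $r=\lfloor T/(N+1)\rfloor$ copies of the prize and of each true literal. Note that $r\ge T/(4N)\ge a$. Spread the other copies of the prize and the literals over $G$ dummies, with at most $a$ copies of each item per dummy. This is possible because $(2N+1)a\le T$. Distribute the $T\ge n$ tokens among the inspectors so that each gets at least one. Fill all bundles with neutral copies.

A variable inspector has value $\kappa$, and values every bundle at most $\kappa$. A clause inspector has value $T+\kappa$, and values the bundles of the other inspectors equally. She values the bundle of a dummy at most $T+a$. She values the bundle of $s$ at most $T$, since her clause has a true literal. Agent $s$ has value $r\ge a$. So nobody is envious, and the welfare is at least $T/(4N)$.

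Now suppose that $\varphi$ is unsatisfiable, and let $x$ be the bundle of $s$ in an EF1 repeated matching. For each variable, some inspector has at most $2a$ copies of its two literals, and hence value at most $\kappa+2a=2\kappa-2$. If $x$ had at least $\kappa$ copies of both literals, she would value $x$ at least $2\kappa-1$ after any removal. So the literals $\ell$ with $x_\ell\ge\kappa$ include no complementary pair. As $\varphi$ is unsatisfiable, some clause $C$ has $x_\ell<\kappa$ for all $\ell\in C$.

Some inspector of $C$ has at most $a$ prize copies, and hence value at most $T+\kappa+a$. After any removal, she values $x$ at least $T+x_{g^*}-3\kappa-2$. Thus, EF1 gives $x_{g^*}\le4\kappa+a+2\le5\kappa$.

Scale down the valuations of the inspectors so that they never contribute more than $1$ in total. In the unsatisfiable case, the welfare is then at most $5\kappa+1\le21a\le42T/G$. The gap between the two cases is at least $G/(168N)=\Omega(n/N^2)$. This exceeds $n^{1-\epsilon}$ when $n$ is a sufficiently large polynomial in $N$.
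\end{proof}

The exponent is optimal when $n$ divides $T$. In that case, giving everybody $T/n$ copies of every item is envy-free. For non-increasing valuations, it gives agent $i$ at least $v_i(T\one)/n$, and so it is an $n$-approximation.

\section{Open Problems}\label{sec:open}
For constant valuations, our results place the transition between horizons of order $n/\log n$ and $n\log n$, assuming ETH. We have not determined the optimal ratio inside this window, and we prove no lower bound beyond it. What happens when $T=n$? Is ratio $1+o(1)$ possible as soon as $T=\omega(n\log n)$, or is there a range of horizons in which the factor $2$ is necessary? It would also be interesting to settle long horizons for monotone non-decreasing valuations. Finally, \citet{CN24} propose swap envy-freeness for mixed items. Does welfare maximization under that notion undergo a similar transition?

\begin{thebibliography}{99}\small

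\bibitem[Aziz et al.(2023)]{AHMS23}
H.~Aziz, X.~Huang, N.~Mattei, and E.~Segal-Halevi. Computing welfare-maximizing fair allocations of indivisible goods. \emph{European Journal of Operational Research}, 2023. arXiv:2012.03979.

\bibitem[Barman et al.(2019)]{BGJKN19}
S.~Barman, G.~Ghalme, S.~Jain, P.~Kulkarni, and S.~Narang. Fair division of indivisible goods among strategic agents. In \emph{AAMAS}, 2019. arXiv:1901.09427.

\bibitem[Barman et al.(2020)]{BBS20}
S.~Barman, U.~Bhaskar, and N.~Shah. Optimal bounds on the price of fairness for indivisible goods. In \emph{WINE}, 2020. arXiv:2007.06242.

\bibitem[Biswas and Barman(2018)]{BB18}
A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.

\bibitem[Bu et al.(2022)]{BLLST22}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao. Approximability landscape of welfare maximization within fair allocations. arXiv:2205.14296. Earlier title: On the complexity of maximizing social welfare within fair allocations of indivisible goods.

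\bibitem[Budish(2011)]{B11}
E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem[Caragiannis et al.(2019)]{CGH19}
I.~Caragiannis, N.~Gravin, and X.~Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. In \emph{EC}, 2019.

\bibitem[Caragiannis and Narang(2024)]{CN24}
I.~Caragiannis and S.~Narang. Repeatedly matching items to agents fairly and efficiently. \emph{Theoretical Computer Science}, 981:114246, 2024. arXiv:2207.01589.

\bibitem[Cohler et al.(2011)]{CLPP11}
Y.~J. Cohler, J.~K. Lai, D.~C. Parkes, and A.~D. Procaccia. Optimal envy-free cake cutting. In \emph{AAAI}, 2011.

\bibitem[Crawford and Knoer(1981)]{CK81}
V.~P. Crawford and E.~M. Knoer. Job matching with heterogeneous firms and workers. \emph{Econometrica}, 49(2), 1981.

\bibitem[Gorantla et al.(2023)]{GMV23}
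P.~Gorantla, K.~Marwaha, and S.~Velusamy. Fair allocation of a multiset of indivisible items. In \emph{SODA}, 2023. arXiv:2202.05186.

\bibitem[Igarashi et al.(2024)]{ILNN24}
A.~Igarashi, M.~Lackner, O.~Nardi, and A.~Novaro. Repeated fair allocation of indivisible items. In \emph{AAAI}, 2024. arXiv:2304.01644.

\bibitem[Impagliazzo et al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4), 2001.

\bibitem[Kawase and Mahara(2026)]{KM26}
Y.~Kawase and R.~Mahara. Fair and efficient balanced allocation for indivisible goods. arXiv:2603.05956, 2026.

\bibitem[Lim et al.(2025)]{LNT25}
E.~Lim, T.~Y. Neoh, and N.~Teh. Fairness in repeated matching: A maximin perspective. arXiv:2510.04624, 2025.

\bibitem[Lipton et al.(2004)]{LMMS04}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

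\bibitem[Tovey(1984)]{T84}
C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8(1), 1984.

\end{thebibliography}
\end{document}
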